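# The Checkpoint Problem with Unknown Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The checkpoint problem asks for a multicut that meets each path of a given list only a few times. We study the *unknown-route checkpoint problem* (*UCP*), in which there is no list and every simple path between a source and its destination counts. Merely evaluating a solution is then a longest path problem.

We show that in 3-connected graphs of bounded degree the routes can almost be ignored. For every fixed $\varepsilon>0$, every multicut of minimum cardinality has value $O(\mathsf{opt}^{1+\varepsilon})$. A guarantee of this form holds simultaneously for every two endpoints. A polynomial-time algorithm loses only a further factor $O(\log 2k)$, where $k$ is the number of pairs. Its approximation ratio on these graphs is $2^{\tilde O(\log^{4/5}n)}$.

In contrast, unless NP has quasi-polynomial algorithms, the *number* $\mathsf{opt}$ cannot be estimated within $2^{\log^{1-\varepsilon}n}$ in 3-connected graphs of some constant maximum degree. Thus a good solution is easier to find than its value. Under the same assumption, *finding* a solution within $2^{\log^{1-\varepsilon}n}$ becomes hard if we relax 3-connectivity to 2-connectivity, or if we drop the degree bound.

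## 1 Introduction

A transit operator who relies on ticket inspections has two goals. Nobody should be able to complete a trip without being inspected, and nobody should be inspected over and over. Hajiaghayi, Khandekar, Kortsarz and Mestre [7] modeled this as the *maximum checkpoint problem* (*MCP*). The inspected edges must separate each source from its destination, and the largest number of them on a listed route is to be minimized.

This model treats the two goals differently. Evasion is ruled out on all routes, but inconvenience is measured only on the listed ones. We ask what happens if the operator knows where trips begin and end, but not how they are made, so that every simple path counts.

On trees nothing changes. On other graphs the operator cannot even compare two placements without solving a longest path problem. Can a good placement be found nevertheless? We show that it can in 3-connected graphs of bounded degree, and that both hypotheses are needed.

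### 1.1 Related work

For polynomially many listed paths, [7] gives an $O(\sqrt{n\log n/\mathsf{opt}})$ approximation for *MCP*. That algorithm solves a linear program with one constraint per listed path. When all paths count, separating these constraints is a longest path problem, so the algorithm does not apply. The same paper proposes a variant that charges each pair for its *best* route, whereas we charge for the worst. We know of no earlier work on our version beyond trees.

For trees with ascending paths, Lemma 2.1 of [7] gives one solution that is nearly optimal on every path at once. Our main theorem is a simultaneous guarantee of a similar kind. Our algorithm uses the multicut rounding of Garg, Vazirani and Yannakakis [6]. Our hardness proofs start from the self-composition method for longest paths [2, 8].

The analysis concerns long paths in 3-connected graphs. A 3-connected cubic graph has a cycle of length $\Omega(n^{0.8})$ [9], but may have none longer than $O(n^{0.95})$ [4]. An analysis that compares a path with the total size of a multicut must therefore lose a fixed power. We avoid this loss by converting one path into another.

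The closest earlier results concern two disjoint paths joined by a matching of size $m$. Norin, Steiner, Thomassé and Wollan [12] found a path using $\Omega(m^{0.8})$ matching edges. Bucić, Christoph, Pokrovskiy and Steiner [5] improved this to $m^{1-\varepsilon}$ for fixed $\varepsilon$ and large $m$. We need their result with prescribed ends and an explicit dependence on $\varepsilon$, and Section 3 gives a short direct proof of that version. It splices paths as in [12] and contracts blocks as in [5]. It also merges cycles along connections with nearby ends, a device used in [11, 14].

Lemma 4.1 is a weighted, rooted form of a theorem of Bondy and Locke [3]. Similar switching and zigzag arguments appear in [10].

**Notation and problem definitions.** The input is a simple undirected graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$, together with $k\ge1$ pairs $(s_i,t_i)$ of distinct vertices. A *multicut* is an edge set meeting every $s_i$-$t_i$ path, for all $i$.

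Paths are simple, and *disjoint* means vertex-disjoint. For $U\subseteq V$, let $E(U)$ be the set of edges inside $U$, and $\delta(U)$ the set of edges leaving $U$. Logarithms are binary, and $\tilde O$ hides powers of $\log\log n$. We write QP for deterministic quasi-polynomial time.

For $F\subseteq E$ and distinct vertices $u,v$, let
$$\mathsf{cp}_F(u,v)=\max\{|p\cap F| : p\text{ is a }u\text{-}v\text{ path}\}.$$

**Definition 1.** *The unknown-route checkpoint problem (UCP) is to find a multicut $F$ minimizing $\max_i\mathsf{cp}_F(s_i,t_i)$. The minimum is denoted by $\mathsf{opt}$.*

**Our results.** Let $G$ be 3-connected and let $F$ be a multicut of minimum cardinality. We prove that for every multicut $F^*$, all $u\ne v$ and all $0<\varepsilon\le1/2$,
$$\mathsf{cp}_F(u,v)\le C\cdot \mathsf{cp}_{F^*}(u,v)^{1+\varepsilon},\qquad C=\Delta^{O(1/\varepsilon)}\,2^{O(\varepsilon^{-4}\log(1/\varepsilon))}.$$
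Here $F^*$ may be tailored to $u$ and $v$, while $F$ stays fixed.

A multicut satisfying this bound with an extra factor $O(\log2k)$ can be found in polynomial time. For constant $\Delta$ this gives a $2^{\tilde O(\log^{4/5}n)}$ approximation (Theorem 4.5 and Corollary 4.6). If routes may repeat vertices but not edges, the same holds in all 3-edge-connected graphs, with no degree bound (Corollary 4.7).

The main tool is a rerouting theorem (Theorem 4.4). Suppose that, in a 3-connected graph of bounded degree, a path is joined by $m$ disjoint paths to the ends of some marked edges. Then a path with the same ends contains $m^{1-o(1)}$ marked edges.

We then prove two lower bounds, assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$. First, $\mathsf{opt}$ cannot be estimated within $2^{\log^{1-\varepsilon}n}$ in 3-connected graphs of some constant maximum degree (Theorem 5.2). As our algorithm shows, such a bound need not carry over to finding solutions. A second reduction shows that finding a solution within this factor is hard in 2-connected graphs of bounded degree, and in 3-connected graphs with one vertex of large degree (Theorem 5.3).

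## 2 Lean multicuts

We first isolate the property of minimum multicuts that we need. Call $U\subseteq V$ *pair-free* if no pair $(s_i,t_i)$ is connected in $G[U]$.

**Definition 2.** *For $\alpha\ge1$, a multicut $F$ is $\alpha$-lean if $|F\cap E(U)|\le\alpha|\delta(U)|$ for every pair-free set $U$.*

If $U$ is pair-free, then $(F\setminus E(U))\cup\delta(U)$ is again a multicut. Hence every minimum multicut is 1-lean.

An approximately minimum multicut need not be lean, since its excess may be concentrated in one place. We remove such concentrations by local search.

A *fractional multicut* is a vector $x\ge0$ on the edges that gives every $s_i$-$t_i$ path length at least 1. One minimizing $x(E)$ can be computed in polynomial time. By [6], any fractional multicut $x$ for at most $k$ pairs can be rounded in polynomial time to a multicut of size at most $\kappa\,x(E)$, for an integer $\kappa=O(\log2k)$. Define
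$$\psi_F(U)=\kappa\,x\big(E(U)\cup\delta(U)\big)+|\delta(U)|-|F\cap E(U)|.$$

**Algorithm** LEAN-MULTICUT

1. $x\leftarrow$ an optimal fractional multicut, and $F\leftarrow E$
2. **while** some $U\subseteq V$ has $\psi_F(U)<0$ **do**
3. &emsp;round the restriction of $x$ to a multicut $F_U$ of $G[U]$, for the pairs inside $U$
4. &emsp;$F\leftarrow(F\setminus E(U))\cup\delta(U)\cup F_U$
5. **return** $F$

**Lemma 2.1.** LEAN-MULTICUT *returns a $(\kappa+1)$-lean multicut in polynomial time.*

*Proof.* A path lies inside $U$, avoids $U$, or meets $\delta(U)$. Hence Line 4 preserves feasibility. It also increases $|F|$ by at most $\psi_F(U)<0$, so there are at most $|E|$ iterations.

We have
$$2x\big(E(U)\cup\delta(U)\big)=\sum_{v\in U}x(\delta(v))+x(\delta(U)),\qquad 2|F\cap E(U)|=\sum_{v\in U}|F\cap\delta(v)|-|F\cap\delta(U)|.$$
So $\psi_F$ is a sum of vertex weights plus a cut function with nonnegative capacities. Line 2 is therefore a minimum cut computation.

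Finally, let $U$ be pair-free. Changing $x$ to 0 on $E(U)$ and to 1 on $\delta(U)$ keeps it feasible. By optimality, $x(E(U)\cup\delta(U))\le|\delta(U)|$. At termination $\psi_F(U)\ge0$, which gives $|F\cap E(U)|\le(\kappa+1)|\delta(U)|$. □

Let $V(F^*)$ denote the set of ends of edges in $F^*$. The next lemma shows that a route with many checkpoints of a lean multicut is well connected to every other multicut. Connecting paths may consist of a single vertex.

**Lemma 2.2.** *Let $\Delta\ge2$, let $F$ be an $\alpha$-lean multicut, and let $F^*$ be any multicut. For every path $p$ there are at least $|p\cap F|/(2\alpha\Delta)$ disjoint paths from $V(p)$ to $V(F^*)$.*

*Proof.* By Menger's theorem, the maximum number of such paths equals the size of some vertex set $S$ meeting all paths from $V(p)$ to $V(F^*)$. Let $U$ be the set of vertices reachable from $V(p)\setminus S$ in $G-S$. Then $U$ misses $V(F^*)$, so it is pair-free.

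Every edge of $\delta(U)$ has an end in $S$, and all but $2|S|$ edges of $p$ lie in $E(U)$. Thus $|p\cap F|\le2|S|+\alpha\Delta|S|\le2\alpha\Delta|S|$. □

## 3 Paths with many rungs

A *ladder* consists of two disjoint paths $L$ and $R$ and a matching between them. The matching edges are called *rungs*, and they may cross arbitrarily. A *traversal* is a path in the ladder joining the two ends of its first path $L$. A *subladder* consists of a subpath of $L$, a subpath of $R$, and some rungs between them.

We use three observations.

- **(a)** Traversals of disjoint subladders can be spliced into $L$, giving a traversal that contains all of them.
- **(b)** Any two rungs lie on a common traversal.
- **(c)** If a cycle has $w$ rungs, then some traversal has at least $w/2$. Follow $L$ from both ends until it meets the cycle, and take the better of the two arcs.

**Merging cycles.** We show that a family of disjoint cycles yields a cycle and a family of subladders of comparable sizes.

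**Lemma 3.1.** *For $0<\beta\le1/16$ there is $K=2^{O(\beta^{-1}\log(1/\beta))}$, $K\geq 2$, with the following property. Suppose a ladder has $r_0\ge1$ disjoint cycles with $W_0$ rungs in total. Then for some $1\le r\le r_0$, writing $w=(W_0/r)^{1-2\beta}$, the ladder contains*

1. *a cycle with at least $w$ rungs, and*
2. *at least $r/2$ disjoint subladders with at least $w/K$ rungs each.*

*Proof.* Consider a family of $r\ge1$ disjoint cycles with $W$ rungs in total. Color the vertices of each cycle with a color of its own. A *run* is a maximal subpath of $L$ or $R$ whose ends have the same color and which contains no other color. A *gap* is the subpath joining two consecutive runs. If there are $\rho$ runs, there are $\rho-2$ gaps.

A cycle through a vertex uses an edge of $L\cup R$ there, so every run has at least two vertices. Hence the gaps are disjoint. Both ends of a run are incident with rungs of its cycle. Therefore $r\le\rho\le W$.

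Among all families with $1\le r\le r_0$, choose one maximizing
$$\Phi=\frac{W}{(r\rho)^\beta}.$$
The given family has $\Phi\ge W_0^{1-2\beta}$. So the chosen family has $W\ge W_0^{1-2\beta}r^{2\beta}$, that is, $W/r\ge w$. This proves part 1.

Consider a subfamily holding fractions $\omega$, $\sigma$ and $\nu$ of the rungs, runs and cycles, respectively. We claim that
$$\beta\max\{\sigma,\nu\}\le\omega\le\nu^\beta.\tag{1}$$
This is clear for the empty and the full subfamily. For the others, note that deleting cycles never splits a run. Keeping only the subfamily cannot increase $\Phi$, which gives the upper bound. Deleting the subfamily cannot increase $\Phi$ either, so $1-\omega\le((1-\sigma)(1-\nu))^\beta$. The lower bound follows from $(1-y)^\beta\le1-\beta y$.

Let $\tau=(4/\beta)^{1/\beta}$. Call a cycle *heavy* if it has more than $\tau W/r$ rungs, and *light* otherwise. The heavy cycles have $\nu\le1/\tau$. By (1) they have $\omega\le\beta/4$, and hence $\sigma\le1/4$. Each run touches at most two gaps, so at least $\rho/2-2$ gaps join two light cycles.

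Let $a=\lceil3\tau/\beta\rceil$. We claim that $\rho/2-2<a^2r$.

Suppose not. Cut each light cycle at $a$ evenly spaced rungs, or at all its rungs if it has fewer. This partitions its vertices into at most $a$ arcs, each with at most $\beta W/(3r)$ rungs. Select one arc from each light cycle, uniformly and independently. A gap between light cycles has both ends in selected arcs with probability at least $1/a^2$. So for some selection there are at least $r$ such gaps.

These gaps form a loopless multigraph whose vertices are the $r$ cycles. It has at least $r$ edges, so it contains a cycle, of some length $j\ge2$. On each of the $j$ corresponding cycles of the ladder, two of the $j$ gaps end at distinct vertices of the selected arc. Remove the part of the arc between these vertices, and add the $j$ gaps. This merges the $j$ cycles into one.

The number of cycles drops by $j-1\ge j/2$, and $W$ drops by at most $j\beta W/(3r)$. The number of runs does not increase. Indeed, we have only identified colors, colored gaps with the common color of their ends, and uncolored vertices. So $\Phi$ is multiplied by at least
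$$\frac{1-\beta j/(3r)}{(1-j/(2r))^\beta}\ge\frac{1-\beta j/(3r)}{1-\beta j/(2r)}>1.$$
This contradiction proves the claim, and so $\rho\le3a^2r$.

At least $r/2$ cycles therefore have at most $6a^2$ runs. By (1), each of them has at least $\beta W/r\ge\beta w$ rungs. Each has at most $9a^4$ pairs consisting of a run on $L$ and a run on $R$, so one such pair is joined by at least $\beta w/(9a^4)$ rungs. These subladders are disjoint. This proves part 2 with $K=9a^4/\beta$. □

If $r$ is small we use the cycle, and otherwise we recurse on the subladders.

**Lemma 3.2.** *For $0<\eta\le1/2$ there is $\gamma=2^{O(\eta^{-3}\log(1/\eta))}$, $\gamma\geq 1$, such that every ladder with $m\ge2$ rungs has a traversal with at least $m^{1-\eta}/\gamma$ rungs.*

*Proof.* Let $\beta=\eta^2/4$, take $K$ from Lemma 3.1, and set
$$d=\lceil32K^2\rceil,\qquad B=4dK,\qquad\gamma=(2B)^{1+1/\eta}.$$
We use induction on $m$. If $m\le\gamma$, observation (b) suffices. So assume $m>\gamma\ge d$.

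Partition each of $L$ and $R$ into $\lceil m/d\rceil$ subpaths, called *blocks*, with at most $d$ rung ends each. Contracting the blocks gives a multigraph with at most $4m/d$ vertices, $m$ edges and maximum degree at most $d$. In it, take a maximal family of disjoint cycles, each of length 2 or of length at least $d/8$.

This family covers at least $m/(2d)$ blocks. Otherwise the uncovered blocks would span a simple graph with more than $m/2$ edges, and hence with average degree more than $d/4$. That graph would have a subgraph of minimum degree more than $d/8$, and so a cycle of length at least $d/8$. This contradicts maximality.

If the cycles of length 2 cover at least $m/(4d)$ blocks, then (a) and (b) give a traversal with at least $m/(4d)\geq m/\gamma$ rungs.

Otherwise the long cycles expand to $r_0$ disjoint cycles of the ladder with $W_0\ge m/(4d)$ rungs in total, where $W_0/r_0\ge d/8$. Let $r$ and $w$ be given by Lemma 3.1. Then $w\ge(d/8)^{1/2}\ge2K$, and
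$$\frac wK\ge\frac{m^{1-2\beta}}{Br}.$$

Suppose first that $r^\eta\le2Bm^{2\beta}$. By (c), some traversal has at least
$$\frac w2\ge\frac wK\ge\frac{m^{1-2\beta-2\beta/\eta}}{B(2B)^{1/\eta}}\ge\frac{m^{1-\eta}}\gamma$$
rungs.

Now suppose that $r^\eta>2Bm^{2\beta}$. There are then at least two subladders, and each has at least 2 and fewer than $m$ rungs. By induction and (a), some traversal has at least
$$\frac r{2\gamma}\Big(\frac wK\Big)^{1-\eta}\ge\frac{r^\eta}{2Bm^{2\beta}}\cdot\frac{m^{1-\eta}}\gamma\ge\frac{m^{1-\eta}}\gamma$$
rungs. □

## 4 Approximation for *UCP*

### 4.1 Routes in 3-connected graphs

In this subsection $G$ is 3-connected, so $\Delta\ge3$. Fix $F^*\subseteq E$. The *weight* of a path is its number of edges in $F^*$.

An *ear* of a path $p$ is a path with two distinct ends on $p$ and no inner vertex on $p$. A single edge of $p$ is allowed as an ear. A *spoke* of $p$ is a path with at least one edge that meets $p$ only in its first vertex, called its *foot*.

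We want to reroute $p$ through many of its ears. The obstacle is nesting: if the ears are nested, a path with the same ends that stays within $p$ and the ears can use only one of them. We will combine many nested ears into one heavy spoke, use 3-connectivity to turn spokes back into ears, and repeat.

**From spokes to ears.** We begin with a single spoke.

**Lemma 4.1.** *Let $U\subseteq V$ with $|V\setminus U|\ge3$. Let $q$ be a path of weight $w$, with at least one edge, whose first vertex $c$ is its only vertex outside $U$. Then there is a path of weight at least $w/8$ from $c$ to another vertex outside $U$, with all its inner vertices in $U$.*

*Proof.* Let $b$ be the last vertex of $q$. A *fan* consists of three paths from $b$ to $V\setminus U$ that share only $b$ and meet $V\setminus U$ only in their outer ends. A fan exists by 3-connectivity.

We may assume that $c$ is one of the outer ends. If it is not, follow $q$ from $c$ to its first vertex on the fan, and redirect a fan path through that vertex to $c$. Among fans with outer end $c$, choose $f_1,f_2,f_3$ with the fewest edges outside $q$, where $f_1$ ends at $c$.

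The path $q$ splits into fan edges and *links*. A link is a subpath with both ends on the fan, and with no edge or inner vertex in the fan. Minimality has two consequences.

First, no link has both ends on one $f_i$. Otherwise it could replace the part of $f_i$ between its ends. That part and the link form a cycle, so the part contains an edge outside $q$.

Second, two disjoint links between $f_i$ and $f_j$ occur in the same order on both paths. Otherwise, delete the parts of $f_i$ and $f_j$ between their ends, and add the two links. The result is a fan with the same outer ends. The deleted parts and the links form a cycle, so again an edge outside $q$ has been saved.

If the fan has weight at least $w/4$, then $f_1\cup f_2$ or $f_1\cup f_3$ is the required path.

Otherwise the links have weight at least $3w/4$. Number them along $q$. Classify them by the parity of their number and by the two fan paths they join. One of these six classes has weight at least $w/8$, and its links are disjoint. Say they join $f_i$ and $f_j$, with $i<j$.

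Start at the outer end of $f_i$ and walk toward $b$, changing sides at each link of the class. Then leave $b$ along the third fan path. The resulting path contains the whole class. It starts at $c$ if $i=1$, and ends at $c$ otherwise. □

**Lemma 4.2.** *Suppose a path $p$ with at least three vertices has $r$ disjoint spokes, each of weight at least $w$. Then $p$ has at least $r/(6\Delta^2)$ disjoint ears, each of weight at least $w/8$.*

*Proof.* Partition $V$ into connected *territories* $T_z$, one for each $z\in V(p)$, such that $z\in T_z$ and each spoke lies in the territory of its foot. This can be done greedily, since $G$ is connected.

For each foot $c$, apply Lemma 4.1 to its spoke with $U=T_c\setminus\{c\}$. We get a path $q_c$ of weight at least $w/8$. It starts at $c$ and lies in $T_c$, except for its last vertex $y_c\notin T_c$.

Color the territories red or blue at random. For some coloring, at least $r/4$ feet $c$ have $T_c$ red and $y_c$ in a blue territory. A vertex equals $y_c$ for at most $\Delta$ feet. So we can keep at least $r/(4\Delta)$ of these feet with distinct vertices $y_c$. Mark these vertices.

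In each blue territory $T_z$, take a spanning tree rooted at $z$. While two marked vertices remain, choose a deepest vertex whose subtree contains at least two. Join two of them inside that subtree, and delete the subtree. Each step removes at most $\Delta+1$ marked vertices. If one marked vertex remains at the end, join it to $z$. If a path between two marked vertices contains $z$, keep only the part from one of them to $z$.

Altogether we obtain at least $r/(4\Delta(\Delta+1))\ge r/(6\Delta^2)$ disjoint paths. Extend a path from $y_c$ to $y_{c'}$ by $q_c$ and $q_{c'}$. Extend a path from $y_c$ to the root by $q_c$. These are the required ears. □

**From ears to a route.** Each round of the next argument loses a factor, but the ears become so much heavier that this loss is recovered.

**Lemma 4.3.** *For $0<\eta\le1/4$ there is $A=\Delta^{O(1/\eta)}2^{O(\eta^{-4}\log(1/\eta))}$ with the following property. If a $u$-$v$ path has $r\ge1$ disjoint ears, each of weight at least $w$, then $\mathsf{cp}_{F^*}(u,v)\ge w\,r^{1-2\eta}/A$.*

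*Proof.* Take $\gamma$ from Lemma 3.2, and set
$$\lambda=\log r+2,\qquad T=(576\gamma\Delta^2\lambda^2)^{1/\eta},\qquad A=2(576\gamma\Delta^2)^{1/\eta}(2/\eta)^{8/\eta}.$$
Since $\lambda\le(2/\eta)^2r^{\eta^2/2}$ and $2+2/\eta\le4/\eta$, we have
$$2\lambda^2T\le A\,r^{2\eta}.\tag{2}$$
We use induction on $r$, for all paths and all $w$ at once.

Let $p$ be the given path, oriented from $u$ to $v$. Split it into two disjoint subpaths that share the $2r$ ear ends as evenly as possible. Continue recursively until each piece contains one ear end. The pieces that are split lie on at most $\lambda$ levels.

Assign each ear to the piece whose split separates its ends. Group the pieces that receive ears by their level and by the integer part of the logarithm of their number of ears. There are at most $\lambda^2$ groups. Hence there are $s$ disjoint pieces, with at least $t$ assigned ears each, where
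$$\frac r{2\lambda^2}\le st\le r.$$

If $t<T$, reroute $p$ through one ear in each of these pieces. The resulting weight is at least $sw\ge wr/(2\lambda^2T)$, which suffices by (2).

So assume $t\ge T\ge6$, and put $w'=w\,t^{1-\eta}/(3\gamma)$. Consider one of the $s$ pieces, with halves $p_1$ and $p_2$ in this order. Order its assigned ears by their ends on $p_1$. Let $e$ be the second ear, with ends $x\in p_1$ and $y\in p_2$.

At least $t-2$ assigned ears start after $x$. Either at least $t/3\ge2$ of them end after $y$, or at least $t/3$ end before $y$. We treat these ears as the rungs of a ladder.

- *Crossing case: they end after $y$.* Let $L$ be the part of $p_2$ from $y$ on, and $R$ the part of $p_1$ strictly after $x$. Lemma 3.2 gives a traversal of weight at least $w'$. Precede it by the part of $p_1$ up to $x$ and by $e$. The resulting path can replace the piece.
- *Nested case: they end before $y$.* Let $L$ be the part of $p_1$ from $x$ on, and $R$ the part of $p_2$ strictly before $y$. Lemma 3.2 gives a traversal of weight at least $w'$. Replace the part of $p$ between $x$ and $y$ by $e$. The traversal is then a spoke with foot $x$.

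Changes in different pieces do not interfere. If at least half of the pieces are crossing, we obtain a $u$-$v$ path of weight at least $sw'/2$.

Otherwise we obtain a $u$-$v$ path with at least $s/2$ disjoint spokes of weight at least $w'$. This path has at least three vertices, because $e$ was the second ear of its piece. By Lemma 4.2 it has $\lceil s/(12\Delta^2)\rceil$ disjoint ears of weight at least $w'/8$. This number is at most $s<r$, so the induction hypothesis applies.

In both cases,
$$\mathsf{cp}_{F^*}(u,v)\ge\frac{w's^{1-2\eta}}{96\Delta^2A}=\frac{w\,t^\eta(st)^{1-2\eta}}{288\gamma\Delta^2A}\ge\frac{t^\eta}{576\gamma\Delta^2\lambda^2}\cdot\frac{w\,r^{1-2\eta}}A\ge\frac{w\,r^{1-2\eta}}A.\qquad\square$$

We can now prove the rerouting theorem.

**Theorem 4.4.** *Let $G$ be 3-connected, $F^*\subseteq E$, $u\neq v$ and $0<\varepsilon\le1/2$. If some $u$-$v$ path $p$ is joined to $V(F^*)$ by $m$ disjoint paths, then*
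$$m\le\Delta^{O(1/\varepsilon)}\,2^{O(\varepsilon^{-4}\log(1/\varepsilon))}\cdot\mathsf{cp}_{F^*}(u,v)^{1+\varepsilon}.$$

*Proof.* In a 2-connected graph every edge lies on a $u$-$v$ path. So $\mathsf{cp}_{F^*}(u,v)\ge1$ whenever $m\ge1$, and we may assume $m\ge3$. Then $p$ has at least three vertices.

Shorten the $m$ paths so that each has only its first vertex on $p$ and only its last vertex in $V(F^*)$. Extend each by an edge of $F^*$. The new end belongs to $V(F^*)$, so the result is still a path. It is an ear or a spoke of weight at least 1.

Two extended paths can meet only at the new end of one of them. Each new end lies on at most $\Delta$ other extended paths. The intersection graph thus has average degree at most $2\Delta$, and at least $m/(3\Delta)$ of the paths are pairwise disjoint.

At least half of these are ears, or at least half are spokes. Using Lemma 4.2 in the second case, we get at least $m/(36\Delta^3)$ disjoint ears of weight at least $1/8$. Apply Lemma 4.3 with $\eta=\varepsilon/4$. Since $1/(1-2\eta)\le1+\varepsilon$, we obtain
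$$m\le36\Delta^3\big(8A\cdot\mathsf{cp}_{F^*}(u,v)\big)^{1+\varepsilon}.\qquad\square$$

**Theorem 4.5.** *Let $G$ be 3-connected and let $F$ be an $\alpha$-lean multicut. For every multicut $F^*$, all $u\ne v$ and all $0<\varepsilon\le1/2$,*
$$\mathsf{cp}_F(u,v)\le\alpha\cdot\Delta^{O(1/\varepsilon)}\,2^{O(\varepsilon^{-4}\log(1/\varepsilon))}\cdot\mathsf{cp}_{F^*}(u,v)^{1+\varepsilon}.$$
*One may take $\alpha=1$ for a minimum multicut, and $\alpha=O(\log2k)$ for the output of* LEAN-MULTICUT.

*Proof.* Apply Lemma 2.2 to a $u$-$v$ path attaining $\mathsf{cp}_F(u,v)$, and then apply Theorem 4.4. The values of $\alpha$ were established in Section 2. □

**Corollary 4.6.** *On 3-connected graphs of bounded degree,* LEAN-MULTICUT *approximates UCP within $O(\mathsf{opt}^\varepsilon\log2k)$ for every fixed $\varepsilon>0$, and within $2^{\tilde O(\log^{4/5}n)}$.*

*Proof.* Let $F^*$ be optimal and apply Theorem 4.5 to each pair. For the second bound, note that the algorithm does not depend on $\varepsilon$. Take $\varepsilon=\log^{-1/5}n$ for large $n$, and use $\mathsf{opt}\le n$ and $k\le n^2$. □

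### 4.2 Routes that revisit vertices

A *trail* is a walk that repeats no edge. If passengers may take any trail, the degree bound is unnecessary.

**Corollary 4.7.** *Define $\mathsf{cp}$ and UCP with trails in place of paths. Then Theorem 4.5 and Corollary 4.6 hold for all 3-edge-connected graphs, with $\Delta$ replaced by 8.*

*Proof.* Build a graph $G'$ by replacing each vertex of degree $d$ with a gadget. The gadget is a grid with $d+1$ columns and $(d+1)^2$ rows, with both diagonals in every cell. The vertices of its first row are called *ports*. Attach the $d$ incident edges to distinct ports, leaving one spare.

The gadgets are 3-connected. Deleting two vertices of $G'$ therefore leaves each gadget connected, and it destroys at most two edges of $G$. So $G'$ is 3-connected, and its maximum degree is 8.

Any disjoint pairs of ports of a gadget can be joined by disjoint paths inside it. To do so, run paths down the columns, and swap neighboring paths along diagonals until partners are adjacent. It follows that $u$-$v$ trails in $G$ use exactly the same subsets of $E$ as paths in $G'$ between the spare ports of $u$ and $v$.

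In $G'$, pair every vertex in the gadget of $s_i$ with every vertex in the gadget of $t_i$. Multicuts of $G$ are then multicuts of $G'$. It remains to show that an $\alpha$-lean multicut $F$ of $G$ is $(\alpha+1)$-lean in $G'$.

Let $U'$ be pair-free in $G'$. By summing over components, we may assume that $G'[U']$ is connected. Let $U$ consist of the vertices of $G$ with more than half of their ports in $U'$. Then $U$ contains no pair.

Call a port *misplaced* if it lies in $U'$ while its vertex is outside $U$, or conversely. Let $\mu$ be the number of misplaced ports. In each gadget, the misplaced ports can be joined by disjoint paths to correctly placed ones. So $\delta(U')$ has at least $\mu$ edges inside gadgets. Hence $|\delta(U)|\le|\delta(U')\cap E|+\mu\le|\delta(U')|$, and
$$|F\cap E(U')|\le|F\cap E(U)|+\mu\le(\alpha+1)|\delta(U')|.\qquad\square$$

## 5 Hardness

We return to simple paths.

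**Background.** We use the gap form of the hardness of the traveling salesman problem with distances one and two [13, 1]; see also [8]. For some constants $d_0$ and $\zeta_0>0$, it is NP-hard to distinguish the following two cases for a graph with $N_0$ vertices and maximum degree at most $d_0$.

- *Yes:* the graph is Hamiltonian.
- *No:* its vertices cannot be covered by fewer than $\zeta_0N_0$ disjoint paths.

We may assume that $N_0$ is large. The next lemma follows the self-composition method of [2, 8], arranged so as to give 3-connectivity.

**Lemma 5.1.** *Given such an instance and a sufficiently large integer $h$, one can construct in time $N_0^{O(h)}$ a graph $G_h$, an independent set of $\Lambda_1$ vertices of degree 3 called centers, and an integer $\Lambda_0\geq 1$, such that:*

1. *$G_h$ has maximum degree bounded by an absolute constant, and it is 3-connected with or without its centers.*
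2. *$\Lambda_1/\Lambda_0\ge2^{\Omega(h)}$.*
3. *In the Yes case, for any choice of two edges at each center, some cycle contains all chosen edges.*
4. *In the No case, no path contains more than $\Lambda_0$ centers.*

*Proof.* We first make the instance bipartite. Replace each vertex $z$ by a copy of $K_{3,3}$, with designated vertices $z^-$ and $z^+$ on opposite sides. Replace each edge $yz$ by $y^+z^-$ and $z^+y^-$. The result is a bipartite graph $J$ with sides $X,Y$ of size $N=3N_0$ and minimum degree at least 3. In the Yes case it is Hamiltonian.

Suppose that $j$ disjoint paths cover $J$. At most $2j$ copies contain an end of a path. Every other copy is covered by a single subpath from $z^-$ to $z^+$. Delete the former copies and contract the latter. This leaves at most $13j$ paths, which miss at most $2j$ vertices of the original graph. So in the No case $j\ge\zeta N$, where $\zeta=\zeta_0/45$.

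Next, form a graph $H$ from $J$. Replace each $y\in Y$ by a center with three leaves, and join each leaf to all neighbors of $y$. Add the square of a cycle on $X$. This graph is 3-connected, with or without its centers. In the Yes case it has property 3, since the three leaves of a center are interchangeable.

In the No case, consider a cycle of $H$ with $c\ge2$ centers. Each of the $c$ stretches between consecutive centers contains a vertex of $X$. So at most $N-c$ stretches contain more than one. A stretch with exactly one corresponds to a path of length 2 in $J$.

These stretches and the $c$ centers give at most $N-c+1$ disjoint paths in $J$. They miss $N-c$ vertices of $Y$ and at most $2(N-c)$ vertices of $X$. Thus $\zeta N\le4(N-c)+1$, and so
$$c\le\theta:=\lfloor(1-\zeta/5)N\rfloor.$$

Let $H^-$ be $H$ with one center deleted. Put $G_1=H$. Obtain $G_{i+1}$ from $G_i$ by replacing every center with a copy of $H^-$, attaching its three edges to the three leaves of the deleted center. Then $G_h$ has $\Lambda_1=N(N-1)^{h-1}$ centers. Joining two 3-connected graphs by a matching of size 3 preserves 3-connectivity, which gives property 1. Property 3 follows by induction.

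In the No case, let $\pi_i$ be the largest number of centers on a path of $G_i$. Take a path in $G_{i+1}$ and contract the new copies of $H^-$. Centers have degree 3, so dropping the first and last vertex of the resulting walk leaves a path of $G_i$.

A copy containing no end of the original path is crossed at most once. That crossing closes to a cycle of $H$, so it contains at most $\theta$ centers. Hence $\pi_{i+1}\le\theta\pi_i+2N$. Since $\pi_1\le N$ and $\theta\ge2$, we get $\pi_h\le\Lambda_0:=3N\theta^{h-1}$. Properties 2 and 4 follow. □

Fix $\varepsilon\in(0,1)$ and take $h=\lceil\log^{2/\varepsilon}N_0\rceil$. Both reductions below run in quasi-polynomial time and produce graphs with $n=N_0^{O(h)}$ vertices. For these graphs $\log^{1-\varepsilon}n=o(h)$, so it suffices to establish a gap of $2^{\Omega(h)}$.

**Theorem 5.2.** *There is a constant $\Delta_0$ such that the following holds for every $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm estimates the optimum of UCP within a factor $2^{\log^{1-\varepsilon}n}$ on 3-connected graphs of maximum degree at most $\Delta_0$.*

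*Proof.* In $G_h$, pair each center with each of its three neighbors. The edges at the centers form a multicut, and every multicut contains them.

In the No case, $\mathsf{opt}\le2\Lambda_0$. In the Yes case, take a cycle through all centers and delete one of its edges at a center. The remaining path joins a pair, so $\mathsf{opt}\ge2\Lambda_1-1$. □

**Hardness of finding a solution.** We cannot evaluate the multicut that an algorithm returns. We therefore build an instance in which the shape of any good multicut reveals the answer.

**Theorem 5.3.** *There is a constant $\Delta_0$ such that the following holds for every $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm finds a $2^{\log^{1-\varepsilon}n}$-approximate solution of UCP on either of these classes:*

1. *2-connected graphs of maximum degree at most $\Delta_0$;*
2. *3-connected graphs in which all vertices but one have degree at most $\Delta_0$.*

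*Proof.* Set
$$\rho=\Big\lfloor\sqrt{\Lambda_1/(1260\Lambda_0)}\Big\rfloor,\qquad a=30\rho,\qquad b=42\rho\Lambda_0,\qquad m=ab.$$
Then $\rho\ge2^{\Omega(h)}$, and $m$ is even and at most $\Lambda_1$.

Replace each center of $G_h$ by a ladder with rails $u_1\dots u_m$ and $v_1\dots v_m$ and rungs $u_jv_j$. Attach two of the center's edges to $u_1$ and $v_1$, and delete the third. This graph is 2-connected and has bounded degree. For the second class, add a *hub* adjacent to all other vertices, which makes the graph 3-connected.

Divide each ladder into $a$ *sections* of $b$ consecutive rungs. In each ladder, the pairs are $(u_1,u_m)$ and $(u_{ib},v_{ib})$ for $1\le i\le a$.

We first bound $\mathsf{opt}$. Consider a path avoiding the hub. It crosses a ladder containing neither of its ends at most once, from $u_1$ to $v_1$, and then uses exactly one rung. In the No case it meets at most $\Lambda_0+2$ ladders. Compare two multicuts.

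- In every ladder, take all rungs, the two attaching edges, and $u_1u_2$. The path meets at most $2m+4\Lambda_1$ of these edges.
- In every ladder, take all edges at $u_b,u_{2b},\dots,u_{ab}$. In the No case the path meets at most $3a(\Lambda_0+2)\le9a\Lambda_0$ of these edges.

If the hub is present, add its edges to both multicuts. A path through the hub consists of at most two paths avoiding it and at most two further edges. So for both classes,
$$\mathsf{opt}\le14\Lambda_1\ \text{ always},\qquad\mathsf{opt}\le20a\Lambda_0\ \text{ in the No case}.$$

Let $F$ be a $\rho$-approximate solution. Call $F$ *rung-heavy* if it contains at least $m/2$ rungs of some ladder. We claim that $F$ is rung-heavy exactly in the Yes case.

If $F$ is rung-heavy, the zigzag path from $u_1$ to $u_m$ in that ladder has at least $m/2=21\rho a\Lambda_0$ checkpoints. In the No case this exceeds $\rho\cdot\mathsf{opt}$.

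If $F$ is not rung-heavy, then in every ladder at least $a/2$ sections have a rung outside $F$. To separate the pair of such a section, $F$ must contain one of its rail edges. In the Yes case, Lemma 5.1 gives a cycle containing both rails and the last rung of every ladder. Deleting one last rung leaves a path that joins a pair and has at least $a\Lambda_1/2=15\rho\Lambda_1$ checkpoints. This exceeds $\rho\cdot\mathsf{opt}$.

So testing whether $F$ is rung-heavy decides the original instance. □

## 6 Discussion and open problems

We do not know whether the exponent $1+\varepsilon$ in Theorem 4.5 can be replaced by 1. Is a minimum multicut always a constant-factor approximation for *UCP* in 3-connected cubic graphs? A linear bound in Lemma 3.2 would not be enough for our proof, since every round of Lemma 4.3 loses a further factor.

Theorem 5.3 forces a choice between two kinds of routes, one of which is hard to evaluate. It would be interesting to know whether this is the only obstacle. Given an oracle for longest paths, can *UCP* be approximated within $n^{o(1)}$ in all graphs?

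## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[2] C. Bazgan, M. Santha, and Z. Tuza. On the approximation of finding a(nother) Hamiltonian cycle in cubic Hamiltonian graphs. *J. Algorithms*, 31(1):249–268, 1999.

[3] J. A. Bondy and S. C. Locke. Relative lengths of paths and cycles in 3-connected graphs. *Discrete Math.*, 33:111–122, 1981.

[4] J. A. Bondy and M. Simonovits. Longest cycles in 3-connected 3-regular graphs. *Canad. J. Math.*, 32:987–992, 1980.

[5] M. Bucić, M. Christoph, A. Pokrovskiy, and R. Steiner. Towards the Lovász conjecture via sublinear expanders. arXiv:2606.09742, 2026.

[6] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25(2):235–251, 1996.

[7] M. Hajiaghayi, R. Khandekar, G. Kortsarz, and J. Mestre. The checkpoint problem. *Theoret. Comput. Sci.*, 452:88–99, 2012.

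[8] D. Karger, R. Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18(1):82–98, 1997.

[9] Q. Liu, X. Yu, and Z. Zhang. Circumference of 3-connected cubic graphs. *J. Combin. Theory Ser. B*, 128:134–159, 2018.

[10] J. Ma, B. Ning, and Z. Zhao. Longest cycles intersect linearly in highly connected graphs. arXiv:2609.20724, 2026.

[11] J. Ma and Z. Zhao. Linear circumference in vertex-transitive graphs. arXiv:2610.02053, 2026.

[12] S. Norin, R. Steiner, S. Thomassé, and P. Wollan. Small hitting sets for longest paths and cycles. arXiv:2505.08634, 2025.

[13] C. H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Math. Oper. Res.*, 18(1):1–11, 1993.

[14] Cycles with many chords: an inverse Ackermann bound. arXiv:2612.28629, 2026.
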